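# One Refined Equilibrium Competes with All Others in Imperfect-Information Subgame Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe subgame solving replaces part of a blueprint strategy by an equilibrium of a *gadget game*, and the resulting exploitability depends on which equilibrium is used. Kubíček, Lisý and Sandholm showed that every equilibrium is matched by some *gadget game sequential equilibrium* (GGSE). The matching GGSE and its prior depend on the equilibrium being matched, so their theorem guarantees no improvement for the GGSE that is actually played. We exchange the two quantifiers at the optimal price.

If the best equilibrium reduces exploitability by $G$, then one GGSE, computed from the gadget game alone, reduces it by at least $G^2/W$. Here $W$ is the sum of the largest margins attainable in the opponent's individual root information sets. The bound holds for any number of independently solved subgames. With $n$ root information sets per subgame, a second GGSE guarantees $G/n$. A randomly drawn GGSE attains an $\alpha$ fraction of all the margins of any given equilibrium with probability at least $(1-\alpha)^{n-1}$. No local method can improve any of these guarantees, whereas fixed priors and max-margin solving guarantee no positive fraction of $G$. We also prove the converse of the earlier theorem: the GGSEs are exactly the undominated equilibria.

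## 1 Introduction

Games with hidden information are usually too large to solve exactly. Strong agents therefore prepare a rough *blueprint* strategy and refine it in the subgame reached during play. This approach underlies expert and superhuman agents for poker and Fog-of-War chess [Moravčík et al., 2017; Brown and Sandholm, 2017; Zhang and Sandholm, 2025].

A refinement must allow for an opponent who changes its play before the subgame. The resolving [Burch et al., 2014], max-margin [Moravčík et al., 2016] and reach [Brown and Sandholm, 2017] gadget games do so, and they never increase exploitability. Much less is known about how far they decrease it. The usual bounds are stated in terms of the margins of whichever strategy was found. Brown and Sandholm [2017] also give an additive comparison with the best refinement, but when the gadget uses the blueprint's best response values, the blueprint itself meets that bound. The full gadget of Milec et al. [2024] tracks exploitability exactly, but needs a value function for the rest of the game.

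Kubíček, Lisý and Sandholm [2026a], henceforth KLS, showed that the choice among the equilibria of a gadget game matters. They proposed GGSEs, in which the opponent trembles into the subgame according to a prior. Their main result (their Theorem 2), which we call the *domination theorem*, says that for every equilibrium some GGSE is at least as good in every root information set. Later work has carried gadget games to reinforcement learning [Kubíček et al., 2026b] and to multiplayer games [Li and Huang, 2026]. We know of no result that gives a selected equilibrium a guaranteed share of the best equilibrium's improvement.

This paper has four contributions. 1. We strengthen the domination theorem to an exact characterization of GGSEs (Theorem 1). 2. We introduce *balanced* priors and prove our main result, which compares a single GGSE with all equilibria at once (Theorem 2). 3. We show that its guarantees are optimal among all local methods, whether or not they use a gadget game (Theorem 3). 4. We give a polynomial-time algorithm, and a small change to the resolving gadget after which every equilibrium has the quadratic guarantee up to an arbitrarily small error.

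## 2 Background and Notation

We consider finite two-player zero-sum games with perfect recall and public states [Kovařík et al., 2022]. Player 1 maximizes and refines its part of a blueprint $\overline\pi$. Player 2 is the opponent. The exploitability $\mathcal E(\pi_1)$ is the value of the game minus the utility of $\pi_1$ against a best response. Vector inequalities are coordinatewise, $\circ$ is the coordinatewise product, and $z(T)=\sum_{j\in T}z_j$.

### 2.1 Subgame Solving

A subgame consists of a public state and everything after it. We index the opponent's information sets in that public state by $j$ and call them *root information sets*. Let $r(h)$ be the contribution of chance and $\overline\pi_1$ to the reach of history $h$, and let $\mu_j=\sum_{h\in j}r(h)$. Sets with $\mu_j=0$ are discarded.

For a sequence-form strategy $x$ of Player 1 in the subgame [Koller et al., 1996], the counterfactual best response value and the *margin* at $j$ are

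$$v_j(x)=\min_{\pi_2}\sum_{h\in j}r(h)\,u_1^{x,\pi_2}(h),\qquad m_j(x)=v_j(x)-v_j(\overline x),$$

where $u_1^{x,\pi_2}(h)$ is the expected reward from $h$ onward and $\overline x$ is the blueprint. Each $m_j$ is concave and piecewise linear. KLS divide $v_j$ by $\mu_j$, which does not affect coordinatewise comparisons.

In a gadget game, the opponent enters $j$ with a probability $q_j$ of its choice. If it then plays a best response, Player 1 receives $q\cdot m(x)$, up to a positive affine transformation. The resolving gadget allows any $q$ with entries in $[0,1]$. The max-margin gadget requires $q$ to be a distribution.

By an *equilibrium* we mean Player 1's part of one. The set of equilibria is

$$E=\{x: m_j(x)\ge t\text{ for all }j\},$$

with $t=0$ for resolving and $t=\max_x\min_j m_j(x)\ge0$ for max-margin.

A *prior* gives positive probability to each action added by the gadget. We write $p_j$ for the prior probability of entering $j$. In the $\epsilon$-perturbed gadget game, each added action must be played with at least $\epsilon$ times its prior probability. A *GGSE with prior $p$* is a limit point of equilibria of these games as $\epsilon\to0^+$. In this notation, the domination theorem reads

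$$\text{for every }x\in E\text{ there are a prior and a GGSE }x'\text{ with }m(x')\ge m(x).\tag{1}$$

An agent refines whichever subgame it reaches, so we allow any family of disjoint subgames. Then $x$ lists one strategy per subgame, and $m(x)$ lists all their margins. The *gain* of $x$ is

$$\Gamma(x)=\mathcal E(\overline\pi_1)-\mathcal E(\overline\pi_1\leftarrow x),$$

where $\overline\pi_1\leftarrow x$ follows $x$ in the subgames and the blueprint elsewhere. Our benchmark $G$ is the largest gain obtainable by choosing an equilibrium of each resolving gadget with full knowledge of the game. It is at least the gain of any max-margin solution.

## 3 Example

Chance privately deals the opponent a uniform type $j\in\{1,2\}$, and the opponent publicly stops or enters a subgame. There Player 1 passes for reward $0$ or guesses the type. A correct guess pays $2$ for type 1 and $2\delta$ for type 2, where $0<\delta<1$. A wrong guess pays $0$. In the blueprint, the opponent enters and Player 1 passes. If Player 1 guesses $j$ with probability $x_j$, the margins are $(x_1,\delta x_2)$. Every strategy is thus an equilibrium of the resolving gadget.

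The game has two versions with the same gadget game. In version $i$, stopping pays Player 1 a reward of $2$ if the type is $i$, and $0$ otherwise. The gain is $x_1$ in version 1, where $G=1$. It is $\delta x_2$ in version 2, where $G=\delta$.

Under the uniform prior, which is also the blueprint prior, the GGSE of the resolving gadget maximizes $x_1+\delta x_2$. It plays $x_1=1$ and gains nothing in version 2. Any other fixed prior does the same once $\delta<p_1/p_2$. Max-margin solving plays $x_1=\delta/(1+\delta)$, so its gain in version 1 vanishes as $\delta\to0$. Reach max-margin does the same, because entering is never a mistake against the blueprint.

**Observation 1.** *No positive fraction of $G$ is guaranteed by max-margin solving, by reach max-margin solving, or by a GGSE whose prior ignores the rewards in the subgame. This holds already with two root information sets.*

In contrast, $x=(\frac12,\frac12)$ gains $G/2$ in both versions. It is a GGSE with prior proportional to $(1,1/\delta)$, which is inversely proportional to its own margins. Section 5 builds on this relation.

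## 4 Characterizing Gadget Game Sequential Equilibria

We first record how margins determine the gain. This is an exact form of the decomposition behind the standard safety proofs [Burch et al., 2014]. All proofs are in Appendix A.

**Lemma 1.** *There are finitely many sets $T_y$ of root information sets and numbers $c_y$ with $\min_y c_y=0$ such that*

$$\Gamma(x)=F(m(x)),\qquad F(z)=\min_y\big(c_y+z(T_y)\big).$$

*In particular, $F$ is nondecreasing, $1$-Lipschitz in the $\ell_1$ norm, and satisfies $F(\alpha z)\ge\alpha F(z)$ for $\alpha\in[0,1]$.*

The function $F$ depends on the rest of the game and cannot be read from the gadget game. It is always monotone, however, so undominated margins are the natural target.

**Theorem 1.** *Consider a resolving or max-margin gadget game.*

*(a) For each prior $p$ and all sufficiently small $\epsilon$, the equilibria of the perturbed game are exactly the maximizers of $p\cdot m(x)$ over $E$. These are therefore the GGSEs with prior $p$.*

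*(b) An equilibrium $x$ is a GGSE for some prior if and only if no equilibrium $x'$ has $m(x')\ge m(x)$ and $m(x')\ne m(x)$.*

Statement (1) follows by maximizing $\sum_j m_j(x')$ subject to $m(x')\ge m(x)$. Part (b) also shows that (1) fails if the margin vector of even one GGSE is excluded. Any further narrowing of the candidates must therefore be approximate. By part (a), only the direction of $p$ matters, so we treat every positive vector as a prior.

## 5 Balanced Priors

From now on, $E$ refers to the resolving gadget. Let $M_j=\max_{x\in E}m_j(x)$, and call $j$ *improvable* if $M_j>0$. All other margins vanish on $E$, so we omit those coordinates in this section. Let $n\ge1$ be the largest number of improvable sets in one subgame.

A tremble into $j$ costs the opponent $\epsilon p_jm_j(x)$. We prescribe the proportions of these costs and let the probabilities adjust.

**Definition 1.** Given weights $w_j>0$, a GGSE $x$ is *$w$-balanced* if it has a prior $p$ with $p_jm_j(x)=w_j$ for every improvable $j$.

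**Proposition 1.** *Every subgame has a $w$-balanced GGSE $x^w$. Its margin vector $z^w$ is unique and maximizes $\sum_jw_j\ln m_j(x)$ over $E$. Moreover,*

$$\sum_j w_j\frac{m_j(x)}{z^w_j}\le\sum_jw_j\qquad\text{for all }x\in E.\tag{2}$$

Thus $z^w$ is the weighted Nash bargaining solution among the root information sets, with the blueprint as the disagreement point [Nash, 1950; Kalai, 1977]. Inequality (2) is known as proportional fairness [Kelly, 1997].

**Theorem 2 (Main theorem).** *Let each subgame be solved separately by a $w$-balanced GGSE.*

*(a) Suppose $w_j\ge M_j$ for all $j$, and let $W=\sum_jw_j$, summed over all the subgames. Then*

$$\Gamma(x^w)\ge\frac{G^2}{W}.$$

*(b) With equal weights, $m(x^w)\ge m(x)/n$ for every equilibrium $x$. Hence $\Gamma(x^w)\ge G/n$.*

*(c) In one subgame, let the weights be independent exponential random variables with mean $1$. For every equilibrium $x$ and every $\alpha\in[0,1)$,*

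$$\Pr\big[m(x^w)\ge\alpha\, m(x)\big]\ge(1-\alpha)^{n-1}.$$

*If this is the only subgame solved, then $\Gamma(x^w)\ge\alpha G$ with at least this probability.*

Unlike in (1), the GGSE is chosen without knowing the equilibrium it is compared with.

With $w=M$, part (a) says that if some equilibrium turns a fraction $\gamma$ of the total headroom $\sum_jM_j$ into gain, then the balanced GGSE collects at least a fraction $\gamma$ of that gain. One can also avoid computing $M$ by taking $w_j=\Delta\mu_j$, where $\Delta$ bounds the range of the total reward inside a subgame. Suppose the opponent makes at most $d$ decisions before the subgames, each with at most $b$ actions. Uniform play reaches $j$ with probability at least $b^{-d}\mu_j$, so $\sum_j\mu_j\le b^d$ and

$$\Gamma(x^w)\ge\frac{G^2}{\Delta b^d}.$$

This bound does not depend on the number of private hands, public cards or subgames.

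Part (b) transfers the familiar proportionality of the Nash solution to exploitability. The closest relative of (a) is the average fair share property of Aziz et al. [2019], which corresponds to a fixed set $T$ whose members can all receive their maximum together. Here the competing margins are arbitrary, and the opponent changes $T$ in response to our strategy. A tail like the one in (c) appears in the volume argument of Blum and Kalai [1999] for a uniformly sampled feasible point. In (c), the randomness is instead in the weights, and their distribution does not depend on the game.

Part (c) also gives a finite version of the domination theorem.

**Corollary 1.** *(a) If one subgame is solved, the best of $k$ independent draws has expected gain at least $\frac{H_k}{n-1+H_k}G$, where $H_k=\sum_{i\le k}1/i$.*

*(b) Let $\alpha\in(0,1)$ and $\theta=(1-\alpha)^{n-1}$. Each subgame has a list of $O(n\theta^{-1}\log(2/\theta))$ GGSEs such that for every equilibrium $x$, some listed $x'$ has $m(x')\ge\alpha\,m(x)$.*

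The length of this list is independent of the rewards and of the size of the subgame. The general bound on approximate Pareto sets of Papadimitriou and Yannakakis [2000] grows with the bit length of the objective values.

These results also cover reach resolving. There the margins are increased by gifts $g\ge0$ that are small enough that $F(-g)=0$. The function $z\mapsto F(z-g)$ again has the form in Lemma 1, so the same proofs apply to the margins $m+g$.

## 6 Optimality of Balanced Priors

**Definition 2.** A *local method* outputs a list of $k$ strategies for a subgame, possibly at random. Its output may depend on the game tree, the blueprint and the rewards inside that subgame, but not on other rewards.

Unsafe solving, resolving, max-margin solving, the methods of KLS and balanced GGSEs are all local, with $k=1$. The definition places no limit on computation.

**Theorem 3.** *Fix a local method and $n\ge2$. Each game below has one subgame with $n$ root information sets.*

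*(a) For each $s\in\{1,\dots,n\}$, there is a game with $W=\sum_jM_j=1$ and $G=s/n$ in which the best mixture of the listed strategies has expected gain at most*

$$\frac{G^2}{W}+\sqrt{\frac{\ln k}{2n}}.$$

*For $k=1$ this is $G^2/W$, and for $k=s=1$ it is $G/n$.*

*(b) There is a game with $G>0$ in which the best listed strategy has expected gain at most $e(\ln k+4)\,G/n$.*

*(c) If $k=1$ and the method satisfies Theorem 2(c) for all $\alpha$, it cannot guarantee a larger probability for any $\alpha\in(0,1)$. Moreover, a list as in Corollary 1(b) may need $(\alpha/(1-\alpha))^{n-1}$ members.*

So the bounds $G^2/W$ and $G/n$ are exact, including their constants. For fixed $G/W$, even $e^{o(n)}$ candidates, mixed with full knowledge of the game, have asymptotically no better guarantee than one balanced GGSE. The optimal expected fraction of $G$ for the best of $k$ candidates is $\Theta(\min\{1,\log(2k)/n\})$.

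Reach solving looks outside the subgame, so one may ask whether that helps. Call a method *trunk-aware* if it also sees all rewards outside the solved subgames, as well as the blueprint values of the other subgames. The proof of Theorem 3 shows that with two subgames, the upper bounds $G/n$ and $e(\ln k+4)G/n$ hold for such methods too. The upper bound $G^2/W$ holds up to a factor $1+s/n$.

The benchmark cannot be raised from $G$ to the optimal continuation strategy of KLS, which keeps only Player 1's past play fixed.

**Observation 2.** *There is a game in which the optimal continuation strategy gains at least $1/2$, while every trunk-aware method that never increases exploitability gains $0$.*

## 7 Converging to Balanced Equilibria

### 7.1 Convex Program

The vector $z^w$ may be irrational, but it can be approximated without giving up exact safety or the refinement.

**Proposition 2.** *For a rational subgame, rational weights and $\tau\in(0,1)$, an exact GGSE $x$ with $m(x)\ge(1-\tau)z^w$, together with a prior for it, can be computed in time polynomial in the input size and $\log(1/\tau)$.*

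By Lemma 1, this loses at most a factor $1-\tau$ in gain.

### 7.2 Regret Minimization

Brown and Sandholm [2017] used random termination payoffs to model errors in value estimates. One particular distribution yields the guarantee of Theorem 2(a). Fix $\eta\in(0,1]$, and let the opponent privately observe a uniform $U\in(0,1]$. In the resolving gadget, raise Player 1's reward for termination by $\Delta\min\{1,\eta/U\}$.

**Proposition 3.** *Let $w_j=\Delta\mu_j$ for all root information sets, improvable or not, and let $W=\sum_jw_j$. If each subgame is solved by any equilibrium of this modified gadget game, the gain is at least $G^2/W-\eta W$.*

The same strategies are optimal in the game where the opponent chooses $q_j\in[\eta,1]$ and pays Player 1 an additional $-\eta w_j\ln q_j$. This adds one convex Lipschitz loss in each auxiliary information set, so the extension of counterfactual regret minimization to convex losses applies [Farina et al., 2019]. As with a fixed positive tremble, safety is then approximate.

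## 8 Conclusions and Future Research

The domination theorem shows that a best equilibrium can be found among the GGSEs. We characterized that set and showed which of its members to play. Balanced GGSEs compete with all equilibria at once, and no local method has better guarantees of the three kinds we studied.

These guarantees concern the worst case and assume exact counterfactual values. We have not compared balanced priors with blueprint priors experimentally. It also remains to extend the analysis to learned value functions and to knowledge-limited subgame solving, where the subgames overlap.

## A Theorems and Observations

### Proof of Lemma 1

Let $y$ range over the opponent's pure strategies outside the subgames. Let $T_y$ contain the root information sets whose preceding opponent actions agree with $y$. By perfect recall, different root information sets are followed by disjoint collections of opponent information sets, so the opponent can minimize after each of them separately.

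Against $y$ and its best continuation, Player 1 therefore receives $a_y+\sum_{j\in T_y}v_j(x)$. Here $a_y$ is the expected reward collected outside the subgames, which does not depend on $x$. Let $V$ be the worst-case utility of the blueprint, and put

$$c_y=a_y+\sum_{j\in T_y}v_j(\overline x)-V.$$

Then $\min_yc_y=0$ and $\Gamma(x)=F(m(x))$. Monotonicity and the Lipschitz bound hold for each term of the minimum. The last claim follows from $c_y\ge\alpha c_y$. ∎

### Proof of Theorem 1

The set $C=\{z: z\le m(x)\text{ for some }x\}$ is a polyhedron.

(a) Let $P=\max_{x\in E}p\cdot m(x)=\max\{p\cdot z: z\in C,\ z\ge t\mathbf 1\}$. Linear programming duality gives $\lambda\ge0$ such that $p\cdot z+\lambda\cdot(z-t\mathbf 1)\le P$ on $C$. Define the shortfall $\sigma(x)=\max\{0,\,t-\min_jm_j(x)\}$, which vanishes exactly on $E$. Then

$$p\cdot m(x)\le P+\|\lambda\|_1\sigma(x).$$

In either perturbed gadget, the allowed entry vectors are $\epsilon p+(1-\epsilon)q$, where $q$ is allowed in the unperturbed gadget. In both gadgets, $\min_q q\cdot m(x)\le t-\sigma(x)$, with equality on $E$. The perturbed worst-case payoff of $x$ thus satisfies

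$$\epsilon\,p\cdot m(x)+(1-\epsilon)\min_q q\cdot m(x)\ \le\ \epsilon P+(1-\epsilon)t-\big(1-\epsilon-\epsilon\|\lambda\|_1\big)\sigma(x).$$

For $\epsilon<1/(1+\|\lambda\|_1)$, the maximum is $\epsilon P+(1-\epsilon)t$. It is attained exactly when $x\in E$ and $p\cdot m(x)=P$.

(b) A maximizer of $p\cdot m$ with $p>0$ is undominated. For the converse, we use the duality argument of Isermann [1974]. If $x\in E$ is undominated, then $z=m(x)$ maximizes $\mathbf 1\cdot z'$ over $\{z'\in C: z'\ge z\}$. Hence some $\lambda\ge0$ satisfies

$$\mathbf 1\cdot z'+\lambda\cdot(z'-z)\le\mathbf 1\cdot z\qquad\text{for all }z'\in C.$$

So $x$ maximizes $(\mathbf 1+\lambda)\cdot m$, and (a) applies. ∎

### Proof of Proposition 1

If no set is improvable, every equilibrium qualifies by Theorem 1. Otherwise, consider the polytope

$$K=\{z\ge0: z\le m(x)\text{ for some }x\in E\}$$

in the improvable coordinates. It contains $M_je_j$ for each unit vector $e_j$, and hence a strictly positive point. The strictly concave function $\sum_jw_j\ln z_j$ has a unique maximizer $z^w>0$ on $K$. Since the function is strictly increasing, $z^w=m(x^w)$ for some $x^w\in E$.

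The first-order optimality condition is (2). It says that $x^w$ maximizes $p\cdot m$ over $E$ for $p_j=w_j/z^w_j$, with arbitrary positive entries in the coordinates that are not improvable. By Theorem 1, $x^w$ is a $w$-balanced GGSE. Conversely, Theorem 1 shows that the margins of any $w$-balanced GGSE satisfy the same first-order condition, so they equal $z^w$. ∎

### Proof of Theorem 2

We need two lemmas. The first handles an opponent who adapts its best response to our margins.

**Lemma 2.** *Let $w,z,m$ be indexed by a set of root information sets, with all other coordinates zero. Suppose that $0<z\le w$, $0\le m\le w$, and $\sum_jw_jm_j/z_j\le W=\sum_jw_j$ on this set. Then $F(z)\ge F(m)^2/W$.*

*Proof.* Write $F(z)=c+z(T)$, using a minimizing term and restricting $T$ to the index set. Evaluating that term at $m$ gives $F(m)\le c+m(T)$. Evaluating a term with $c_y=0$ gives $F(m)\le m(T)+m(T^c)$. With $\beta=\min\{c,m(T^c)\}\ge0$, we obtain $0\le F(m)\le\beta+m(T)$. By the Cauchy–Schwarz inequality,

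$$F(m)^2\le\Big(\beta+\sum_{j\in T}z_j\Big)\Big(\beta+\sum_{j\in T}\frac{m_j^2}{z_j}\Big).$$

The first factor is at most $F(z)$, because $\beta\le c$. For the second, use $\beta\le m(T^c)$, then $z_j\le w_j$ outside $T$ and $m_j\le w_j$ on $T$:

$$\beta+\sum_{j\in T}\frac{m_j^2}{z_j}\le\sum_{j\notin T}\frac{w_jm_j}{z_j}+\sum_{j\in T}\frac{w_jm_j}{z_j}\le W.\qquad∎$$

The second lemma compares two bargaining problems, with disagreement points $0$ and $\alpha m$. Every solution of the second also solves the first for other weights, and this change of weights expands volume.

**Lemma 3.** *Let $K\subset\mathbb R^n_{\ge0}$ be a polytope containing a strictly positive point. Let $z^w$ maximize $\sum_jw_j\ln z_j$ over $K$, where the $w_j$ are independent exponential variables with mean $1$. For all $m\in K$ and $\alpha\in[0,1)$,*

$$\Pr[z^w\ge\alpha m]\ge(1-\alpha)^{n-1}.$$

*Proof.* **Two parametrizations.** Put $a=\alpha m$. For $d\in\{0,a\}$, define

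$$N_d=\Big\{(z,p): z\in K,\ z>d,\ p>0,\ p\cdot z=\max_{z'\in K}p\cdot z'\Big\},\qquad\varphi_d(z,p)=p\circ(z-d).$$

Some point of $K$ strictly exceeds $d$, namely $\alpha m+(1-\alpha)z^0$ for any positive $z^0\in K$. So for each $w>0$, the function $\sum_jw_j\ln(z_j-d_j)$ has a unique maximizer on $\{z\in K:z>d\}$. Its necessary and sufficient first-order condition is that $(z,p)\in N_d$ for $p_j=w_j/(z_j-d_j)$. Therefore $\varphi_d$ is a bijection from $N_d$ onto $\mathbb R^n_{>0}$. Moreover, $N_a\subseteq N_0$ and

$$\varphi_0(N_a)=\{w>0: z^w>a\}.$$

**Comparing Jacobians.** Partition $N_a$ into finitely many pieces according to the face $\Phi$ of $K$ whose relative interior contains $z$. Let $L$ be the linear space parallel to $\Phi$. On this piece $p\in L^\perp$, so the piece is a Borel subset of the $n$-dimensional affine space $\operatorname{aff}(\Phi)\times L^\perp$. On that space, $\varphi_d$ is a polynomial map with derivative

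$$(u,v)\mapsto\operatorname{diag}(p)\,(u+A_dv),\qquad A_d=\operatorname{diag}\Big(\frac{z_j-d_j}{p_j}\Big),\quad u\in L,\ v\in L^\perp.$$

With respect to $\mathbb R^n=L\oplus L^\perp$, the map $(u,v)\mapsto u+A_dv$ is block triangular. Its diagonal blocks are the identity and $B_d$, the restriction of the quadratic form $A_d$ to $L^\perp$. The Jacobian determinant is therefore $J_d=\det(B_d)\prod_jp_j$.

On the piece, $B_0\succeq B_a\succ0$, so all eigenvalues of $B_a^{-1/2}B_0B_a^{-1/2}$ are at least $1$. Since $p\in L^\perp$, the largest eigenvalue is at least

$$\rho:=\frac{p^\top A_0p}{p^\top A_ap}=\frac{p\cdot z}{p\cdot(z-a)}.$$

Hence $J_0\ge\rho J_a$. Also $p\cdot m\le p\cdot z$, which gives $1\le\rho\le1/(1-\alpha)$. Finally, $\|\varphi_0\|_1=\rho\|\varphi_a\|_1$.

**Integration.** Both maps are injective on $N_a$. Changing variables on each piece gives

$$\Pr[z^w>a]=\sum_{\text{pieces}}\int e^{-\|\varphi_0\|_1}J_0\ \ge\sum_{\text{pieces}}\int\rho\,e^{-\rho\|\varphi_a\|_1}J_a=\int_{\mathbb R^n_{>0}}\rho\,e^{-\rho\|w'\|_1}\,dw',$$

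where $\rho$ in the last integral is evaluated at $\varphi_a^{-1}(w')$. Scaling $w'$ scales $p$ and leaves $z$ fixed, so $\rho$ is constant on each ray. Along a ray,

$$\int_0^\infty\rho\,e^{-\rho r}r^{n-1}dr=\rho^{1-n}\int_0^\infty e^{-r}r^{n-1}dr\ \ge(1-\alpha)^{n-1}\int_0^\infty e^{-r}r^{n-1}dr.$$

Integrating over the rays and using $\int_{\mathbb R^n_{>0}} e^{-\|w'\|_1}dw'=1$ proves the claim. ∎

We now prove the theorem. Let $x^*$ be a choice of equilibria with $\Gamma(x^*)=G$.

(a) Sum (2) over the subgames, with $x=x^*$. Both $z^w$ and $m(x^*)$ are at most $M\le w$. Lemma 2 gives $\Gamma(x^w)=F(z^w)\ge G^2/W$.

(b) All terms in (2) are nonnegative, so $m_j(x)/z^w_j\le n$ for every $j$. By Lemma 1, $F(z^w)\ge F(m(x^*)/n)\ge G/n$.

(c) Apply Lemma 3 to the polytope $K$ from the proof of Proposition 1. The statement about the gain follows by taking $x=x^*$ and using Lemma 1. ∎

### Proof of Corollary 1

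The case $n=1$ follows from Theorem 2(b), so let $n\ge2$.

(a) By Theorem 2(c), the gain of one draw stochastically dominates $G(1-U^{1/(n-1)})$ for a uniform $U\in[0,1]$. The minimum $B$ of $k$ independent uniform variables has distribution $\mathrm{Beta}(1,k)$, so

$$\mathbb E\,B^{1/(n-1)}=\prod_{i=1}^k\Big(1+\frac1{i(n-1)}\Big)^{-1}\le\frac{n-1}{n-1+H_k}.$$

The best draw has expected gain at least $G(1-\mathbb E\,B^{1/(n-1)})$, which gives the claim.

(b) We use the $\epsilon$-net theorem [Blumer et al., 1989]. For any probability measure and a suitably measurable set family of VC dimension $D$, some $O(D\theta^{-1}\log(2/\theta))$ sample points meet every member of measure at least $\theta$. The orthants $\{z\in\mathbb R^n:z\ge a\}$ form such a family with $D=n$. By Theorem 2(c), those with $a=\alpha m(x)$ and $x\in E$ have measure at least $\theta$ under the law of $z^w$. ∎

### Proof of Theorem 3

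Each construction hides a set $T$ in the rewards outside the subgame. We draw $T$ uniformly among the $s$-subsets of $\{1,\dots,n\}$. The output of a local method is then independent of $T$, and a bound on the average over $T$ holds for at least one $T$.

(a) Chance privately deals the opponent a uniform type $j$. The opponent publicly stops, which pays Player 1 the reward $\mathbb 1[j\in T]$, or enters the subgame. There Player 1 passes for $0$, or names an $s$-set $R$ and receives $\mathbb 1[j\in R]$. In the blueprint, the opponent enters and Player 1 passes.

We have $m_j(x)=\Pr_x[j\in R]/n$. Every strategy is an equilibrium, and $M_j=1/n$. The gain is

$$\Gamma(x)=\sum_j\min\Big\{m_j(x),\frac{\mathbb 1[j\in T]}n\Big\}=\sum_{j\in T}m_j(x),$$

so $G=s/n$. The gain is linear in $x$, so mixing the listed strategies does not beat the best of them.

For fixed $x$, we have $\sum_jm_j(x)\le s/n$, and hence $\mathbb E_T\Gamma(x)\le(s/n)^2=G^2$. The gain is a sum of $s$ numbers in $[0,1/n]$ sampled without replacement. By Hoeffding [1963, Theorem 4 and the proof of Theorem 2],

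$$\mathbb E_T\,e^{\lambda(\Gamma(x)-\mathbb E_T\Gamma(x))}\le e^{\lambda^2s/(8n^2)}\qquad(\lambda>0).$$

By Jensen's inequality, the expected maximum of $k$ gains is at most $G^2+(\ln k)/\lambda+\lambda s/(8n^2)$. The infimum over $\lambda$ is $G^2+\sqrt{s\ln k/(2n^2)}$, and $s\le n$.

(b) For $k=1$, use (a). Otherwise let $s=\lceil\ln k\rceil+1\ge2$. If $s>n$, the claimed bound exceeds $G$, and any game from (a) will do.

For $s\le n$, the opponent secretly chooses $j$, and then a public fair coin is tossed. On tails, Player 1 receives $\mathbb 1[j\notin T]$. On heads, the subgame begins, in which Player 1 passes for $0$ or guesses $j$ for a reward of $1$ if correct. In the blueprint, the opponent is uniform and Player 1 passes. If $x_j$ is the probability of guessing $j$, then

$$\Gamma(x)=\tfrac12\min_{j\in T}x_j,\qquad G=\frac1{2s}.$$

For $u\ge1$, at most $n/u$ indices have $x_j\ge u/n$. Thus $\Pr_T[\min_{j\in T}x_j\ge u/n]\le u^{-s}$. By a union bound, the expected best gain divided by $G$ is at most

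$$\frac sn\int_0^\infty\min\{1,ku^{-s}\}\,du=\frac{k^{1/s}s^2}{n(s-1)}\le\frac{e(s+2)}n\le\frac{e(\ln k+4)}n.$$

(c) Use the games from (a) with $s=1$. Suppose the method guaranteed a probability larger than $(1-\alpha_0)^{n-1}$ at some $\alpha_0\in(0,1)$. For every $T$, the function $\alpha\mapsto\Pr[\Gamma\ge\alpha G]$ is nonincreasing and at least $(1-\alpha)^{n-1}$. It would be strictly larger on an interval ending at $\alpha_0$. Integrating over $\alpha$ would give $\mathbb E\,\Gamma>G/n$ for every $T$, contradicting (a).

In the same subgame, every probability vector $x$ of guesses is an equilibrium. A listed strategy $x'$ covers only those $x$ with $x\le x'/\alpha$. They lie in a reflected copy of the probability simplex, scaled by at most $1/\alpha-1$. Comparing $(n-1)$-dimensional volumes gives the bound on the length of the list.

*Trunk-aware methods.* In (a) and (b), replace the reward that depends on $T$ by a second subgame. There Player 1 either passes for $0$, as in the blueprint, or collects that reward. All trunk rewards and blueprint values are now zero, so the output in the first subgame is still independent of $T$. Collecting is optimal in the second subgame and recovers the previous game. Hence $G$, $n$ and the upper bounds on the gain are unchanged. In (a), $W$ becomes $1+s/n$. ∎

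### Proof of Observation 2

The opponent secretly chooses $j\in\{1,2\}$, and a public fair coin selects subgame $A$ or $B$. Player 1 then passes for $0$, as in the blueprint, or bets. Against the two choices of $j$, a bet pays $(2,-1)$ in $A$ and $(-1,2)$ in $B$. Betting in both subgames gains $1/2$. Player 1 has no earlier decisions, so the optimal continuation strategy gains at least this much.

Now replace all rewards in $B$ by zero. A trunk-aware method solving $A$ sees no change, but betting there with probability $a$ now increases exploitability by $a/2$. The method must therefore pass in $A$. By symmetry, it also passes in $B$. ∎

### Proof of Proposition 2

Normalize the weights to sum to $1$, and let $f(z)=\sum_jw_j\ln z_j$. The sequence form expresses $z\le m(x)$ by a linear system of polynomial size. So the $M_j$ can be computed, and $K$ has a separation oracle, in polynomial time.

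By (2), $z^w\ge w\circ M$, so we may restrict $K$ to $z\ge w\circ M/2$. This region contains the box with lowest corner $w\circ M/2$ and side lengths $M_j/(2n)$. On the region, $f$ has a Lipschitz constant of polynomial bit length. The ellipsoid method [Grötschel et al., 1988] therefore finds, within the stated time, a point $z\in K$ with

$$f(z)\ge f(z^w)-\tfrac12\tau^2\min_jw_j.$$

Put $r_j=z_j/z^w_j$. By (2), $\sum_jw_j(r_j-1)\le0$, so

$$\sum_jw_j(r_j-1-\ln r_j)\le\tfrac12\tau^2\min_jw_j.$$

Each term is nonnegative, and $r-1-\ln r\ge(1-r)^2/2$ for $0<r\le1$. Hence $r_j\ge1-\tau$ for all $j$.

Extend $z$ by zeros to all root information sets, and maximize $\mathbf 1\cdot z'$ subject to $z\le z'\le m(x)$. This is a linear program, and its optimal $x$ is an undominated equilibrium. If $\lambda$ is an optimal dual vector for the constraints $z'\ge z$, then $x$ maximizes $(\mathbf 1+\lambda)\cdot m$. By Theorem 1, $x$ is a GGSE with prior $\mathbf 1+\lambda$. ∎

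### Proof of Proposition 3

Every strategy satisfies $m_j(x)\le w_j$. Up to a positive affine transformation, its worst-case payoff in the modified gadget game is $\sum_j\psi_j(m_j(x))$, where

$$\psi_j(u)=\mathbb E\min\Big\{u,\frac{\eta w_j}U\Big\}=\begin{cases}u,&u\le\eta w_j,\\[2pt] \eta w_j\Big(1+\ln\dfrac u{\eta w_j}\Big),&u\ge\eta w_j.\end{cases}$$

For $u\le w_j$, this also equals $\min_{q\in[\eta,1]}(qu-\eta w_j\ln q)$, which proves the equivalence stated in Section 7.2. The function $\psi_j$ is increasing and differentiable, with $\psi_j'(u)=\eta w_j/\max\{u,\eta w_j\}$.

Let $z$ list the margins of the chosen equilibria, and put $\tilde z_j=\max\{z_j,\eta w_j\}\in(0,w_j]$. Let $m\ge0$ list the margins of equilibria of the original gadgets that attain $G$. Moving toward those equilibria cannot increase the modified payoff. Since the margins are concave, this gives $\sum_j\psi_j'(z_j)(m_j-z_j)\le0$, that is,

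$$\sum_j\frac{w_jm_j}{\tilde z_j}\le\sum_j\frac{w_jz_j}{\tilde z_j}=W-\frac{\|\tilde z-z\|_1}{\eta}.$$

The left side is nonnegative, so $\|\tilde z-z\|_1\le\eta W$. It is also at most $W$, so Lemma 2 gives $F(\tilde z)\ge G^2/W$. By the Lipschitz property in Lemma 1, $F(z)\ge G^2/W-\eta W$. ∎
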